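# Reptation of chain motifs in networks with nilpotent square group, and applications to Network Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Dictionary Learning extracts features of a network from the patches spanned by a random $k$-step walk, which a Glauber chain refreshes one node at a time. We ask how the relaxation time $T_k$ of this chain, counted in sweeps, grows with $k$ on a fixed network. We answer in terms of the square group $\Gamma$, the fundamental group of the network with its 4-cycles filled in. If $\Gamma$ is infinite, then $T_k$ lies between the orders $k^2$ and $k^3$ of a free and an entangled polymer. Our main result is that entanglement already occurs for groups of polynomial growth. Among the infinite ones, $T_k$ has order $k^2$ exactly when $\Gamma$ is virtually abelian, and $T_k=k^{3-o(1)}$ for the free nilpotent group of rank two and class three. On networks without symmetries, the same bounds govern the decorrelation of the patches.

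## 1. Introduction

Lyu, Needell and Balzano [11] proposed to learn a dictionary for a network by applying online matrix factorization to a stream of patches. Each patch is the weight matrix induced on the nodes of a walk. One of their samplers, the Glauber chain of [10], moves a single node of the walk at each step. Their convergence guarantee holds for each fixed length $k$ of the walk, but does not track the dependence on $k$. Since $k$ sets the scale of the learned features, it is natural to ask:

> *On a fixed network, how long does the Glauber chain take to forget a patch of size $k$, and what property of the network decides this?*

Polymer physics suggests two answers. A free chain relaxes in about $k^2$ sweeps, the Rouse time. A chain among fixed obstacles must slide along its own length, and de Gennes [4] predicted that this *reptation* takes about $k^3$ sweeps. In lattice models of reptation, such as that of Evans and Edwards [6], the obstacles divide the chains into exponentially many homotopy classes.

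The Glauber chain can pull a walk across a 4-cycle but not across any other cycle, so its homotopy classes are described by the square group $\Gamma$. When $\Gamma$ has polynomial growth, the class of a walk carries only $O(\log k)$ bits, and one might expect Rouse behaviour. We show that this expectation fails unless $\Gamma$ is virtually abelian.

### 1.1. Theoretical contribution

Our main result is Theorem 4.1. It gives networks whose $k$-step walks fall into only $O(k^{10})$ homotopy classes and which nevertheless have the reptation exponent $3$, the largest possible. It also characterizes Rouse scaling among square groups of polynomial growth, and shows that no network has a relaxation time of order strictly between $1$ and $k^2$.

The closest earlier work is by Dyer, Goldberg and Jerrum [5], who study single-site dynamics for homomorphisms from a path to a graph $H$. They prove mixing in $\Theta(k\log k)$ updates for $H=K_q$ with $q\ge4$, in $\Theta(k^3\log k)$ updates for $K_3$, and in $O(k^5)$ updates for every $H$. Our general upper bound is a canonical path argument of the same kind. We know of no earlier undirected target shown to be slower than $K_3$. The targets in Theorem 4.1 (iii) need at least $k^{4-o(1)}$ updates.

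Fast mixing for very dense networks is proved in [10]. Pedersen [13] shows that resampling long blocks always mixes in $O(k\log k)$ updates, but block moves do not preserve homotopy. Local dynamics on words in a group are studied in [1], where both ends are closed and the bounds come from Dehn functions, and in [14], where one end is open. Our chain has two free ends, and these obstructions do not apply to it. The square group is known to govern a combinatorial gluing property of planar hom-shifts; see [2] for this and for its history.

The main idea concerns the *shape* of the walk. In nilpotency class three, an update changes the shape of a stretch of $L^2$ steps, viewed at its own scale $L$, by only $O(L^{-4})$. We exploit this by smoothing the walk with a cascade of differential equations driven by the walk itself. The output follows the walk to within $o(\sqrt k)$. Yet one update displaces it by only about $k^{-1/2}$, summed over all its nodes.

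## 2. Background

### 2.1. The Glauber chain for chain motifs

A *network* $\mathcal G=(V,A)$ is a node set with a weight matrix $A:V^2\to[0,\infty)$. Let $\Omega_k$ be the set of walks $x=(x_0,\dots,x_k)$ along edges of positive weight, and let
$$\pi_k(x)\propto\prod_{i=1}^kA(x_{i-1},x_i).$$
This is the law of a random homomorphism of the chain motif with $k+1$ nodes. The *patch* of $x$ is the matrix $A_x=(A(x_i,x_j))_{i,j}$.

The Glauber chain chooses a uniform site $i$ and resamples $x_i$ given the other sites. A *move* is a change of one site that results in a walk. Define
$$\mathcal E(f)=\sum_{i=0}^k\mathbb E\operatorname{Var}(f\mid x_j,\ j\ne i),\qquad T_k=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}f}{\mathcal E(f)}.$$
The inverse spectral gap, counted in single updates, is $(k+1)T_k$.

### 2.2. The square group

Let $A$ be symmetric and $\mathcal G$ connected. A *hairpin* is a walk $aba$. Two walks are *homotopic* if they are related by inserting or deleting hairpins and by replacements $abc\to ab'c$. The *square group* $\Gamma$ is the group of classes of closed walks at a base node. For a simple graph, it is the fundamental group of the complex obtained by filling every 4-cycle. It is $\mathbb Z$ for $K_3$, and $\mathbb Z/2$ for $K_q$ with $q\ge4$.

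The classes of walks starting at the base node form a covering network $\tilde{\mathcal G}$, on whose node set $\tilde V$ the group $\Gamma$ acts freely. A subgroup $\Gamma'$ gives a cover $\mathcal G'=\Gamma'\backslash\tilde{\mathcal G}$ with square group $\Gamma'$. Glauber updates on $\mathcal G$ lift to Glauber updates on each of these covers.

The next lemma is a non-bipartite variant of a construction in [2].

**Lemma 2.1.** *A group with a finite presentation, having at least one generator and only relators of even length, is the square group of a finite, connected, non-bipartite simple graph.*

*Proof.* See Appendix A. ∎

### 2.3. Notation

Positive constants $c,C$ may depend on the network and on parameters already fixed, but never on $k$. We always take $k$ large. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $a_k\asymp b_k$ for $cb_k\le a_k\le Cb_k$. A group has a property *virtually* if some subgroup of finite index has it. The free group of rank two is $F_2$, and $\mathsf N_3$ is its largest nilpotent quotient of class three.

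## 3. Preliminary discussions

### 3.1. The stationary walk

Let $\lambda$ be the Perron eigenvalue of $A$, and write the positive unit eigenvector as $\sqrt\nu$. The kernel
$$P(a,b)=\lambda^{-1}A(a,b)\sqrt{\nu(b)/\nu(a)}$$
is reversible with respect to $\nu$. Let $\mu$ be the law of its stationary $k$-step walk. Then $\mu/\pi_k$ is proportional to $\sqrt{\nu(x_0)\nu(x_k)}$, so it lies between $c$ and $C$.

Both $\operatorname{Var}f$ and the terms of $\mathcal E(f)$ are minima of integrals of squares. Replacing $\pi_k$ by $\mu$ therefore changes them by bounded factors, and **we use $\mu$ in the proof of Theorem 4.1**. If $\hat x$ is obtained by resampling site $i$, then $\hat x$ has law $\mu$, and site $i$ contributes $\frac12\|f(x)-f(\hat x)\|_2^2$ to $\mathcal E(f)$.

### 3.2. Martingale coordinates

Let $\Gamma'$ be a normal subgroup of finite index, and consider the stationary walk on $\mathcal G'$. A homomorphism from $\Gamma'$ to another group labels the oriented edges of $\mathcal G'$: fix a spanning tree and label each edge by the image of the loop it closes. Opposite edges have inverse labels, and homotopic walks have equal products of labels.

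Suppose the labels project to vectors $\xi_{ab}\in\mathbb R^d$ whose sums over closed walks span $\mathbb R^d$. The drift $\sum_bP(a,b)\xi_{ab}$ has stationary mean zero by reversibility. Solving a Poisson equation gives a function $u$ such that $\xi_{ab}+u(b)-u(a)$ has no drift. Its covariance is nondegenerate, so a linear change of coordinates makes it the identity. We call these two steps *normalization*.

Let $Y_n$ be one coordinate of the resulting martingale. Fix a nonzero continuous $\psi_0\ge0$ supported in $[1/8,3/8]$, and define the *Rouse statistic*
$$R(Y)=k^{-3/2}\sum_n\psi_0(n/k)\big(Y_{n+\lfloor k/2\rfloor}-Y_n\big).\tag{3.1}$$
It has variance of order $1$ and energy $O(k^{-2})$. The lower bounds for nilpotent groups come from approximating it by functions of much smaller energy.

## 4. Statement of main results

### 4.1. Setup and assumptions

**(A1)** The node set is finite, $|V|\ge2$, and $A$ is symmetric. Self-loops are allowed.

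**(A2)** The network is connected and not bipartite.

Assumption (A2) is the irreducibility and aperiodicity hypothesis used for Network Dictionary Learning in [11].

### 4.2. Statement of main results

**Theorem 4.1.** *Suppose (A1)–(A2), and let $\Gamma$ be the square group of $\mathcal G$.*

**(i)** *If $\Gamma$ is finite, then $T_k\le C$. If $\Gamma$ is infinite, then $ck^2\le T_k\le Ck^3$.*

**(ii)** *Suppose $\Gamma$ is infinite and virtually nilpotent. If $\Gamma$ is virtually abelian, then $T_k\asymp k^2$. Otherwise $T_k/k^2\to\infty$.*

**(iii)** *If a subgroup of finite index in $\Gamma$ maps onto $\mathsf N_3$, then*
$$\lim_{k\to\infty}\frac{\log T_k}{\log k}=3.$$

By Gromov's theorem, (ii) covers all infinite square groups of polynomial growth. The group $\mathsf N_3$ has growth of degree $10$ and a finite presentation whose relators are commutators, so it is a square group by Lemma 2.1.

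Part (iii) also applies to any simple graph satisfying (A2) that stays connected after deleting two edges which lie on no 4-cycle. Recording the crossings of those edges maps $\Gamma$ onto $F_2$.

**Remark 4.2.** We do not remove the factor $k^{o(1)}$ in (iii). For the Heisenberg group, (ii) excludes Rouse scaling but leaves the exponent open. We also do not know whether $T_k=O(k^2)$ forces an arbitrary square group to be virtually abelian.

## 5. Application: decorrelation of network patches

The factorization algorithm sees $A_x$ rather than $x$, so slow relaxation could in principle be invisible to it. Run the Glauber chain $(x(n))_{n\ge0}$ from $\pi_k$. Let $\tau_k$ be the least $n$ such that
$$\operatorname{Cov}\big(g(A_{x(0)}),g(A_{x(n)})\big)\le\tfrac12\operatorname{Var}g(A_{x(0)})\quad\text{for every function }g.$$
This is the subsampling epoch needed to halve all autocorrelations in the data.

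Call $\mathcal G$ *rigid* if the identity is the only map $\sigma:V\to V$ with $A(\sigma a,\sigma b)=A(a,b)$ for all $a,b$. For example, a connected network with at least three nodes and distinct edge weights is rigid.

**Corollary 5.1.** *Suppose (A1)–(A2). If $\mathcal G$ is rigid, then Theorem 4.1 holds with $\tau_k/k$ in place of $T_k$.*

*Proof.* The upper bounds follow from $\tau_k\le\lceil(k+1)T_k\rceil$.

Let $S$ be the event that $x$ visits every node. Suppose $x\in S$ and $A_y=A_x$. For any choice of indices with $x_{i_a}=a$, the map $a\mapsto y_{i_a}$ preserves $A$. Rigidity gives $y=x$. Hence $F\mathbf 1_S$ is a function of the patch for every $F$.

Each lower bound in Section 6 comes from a function with $|F|\le Ck^2$ and $\operatorname{Var}F\ge c$. Since $\mathbb P(S^c)\le e^{-ck}$, multiplying by $\mathbf 1_S$ changes its variance and energy by exponentially small amounts.

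Finally, the transition operator is an average of projections, so its spectrum is nonnegative. By Jensen's inequality, any $f$ has lag-$n$ autocorrelation at least $\big(1-\frac{\mathcal E(f)}{(k+1)\operatorname{Var}f}\big)^n$. Apply this to $f=F\mathbf 1_S$. ∎

## 6. Proof of Theorem 4.1

### 6.1. Upper bounds

We use canonical paths in the following form. Suppose each pair $(x,y)$ in a family is joined by a route of at most $\ell_1$ moves, through walks of weight at least $c\mu(x)$. Suppose each move is used at most $\ell_2$ times in all. Then the Cauchy–Schwarz inequality gives
$$\sum_{(x,y)}\mu(x)(f(x)-f(y))^2\le C\ell_1\ell_2\,\mathcal E(f).\tag{6.1}$$

**Proposition 6.1.** *We have $T_k\le Ck^3$.*

*Proof.* Extend the stationary walk, and put $f_n=f(x_{2n},\dots,x_{2n+k})$. By aperiodicity, the joint law of the windows defining $f_0$ and $f_k$ dominates $\frac12\mu\otimes\mu$. Hence
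$$\operatorname{Var}f\le\mathbb E(f_k-f_0)^2\le k^2\,\mathbb E(f_1-f_0)^2.$$
To pass from the first window to the second, set site $i$ to $x_{i+2}$ for $i=0,\dots,k$ in turn. The intermediate walks are $(x_2,\dots,x_{i+1},x_i,\dots,x_k)$, and they have comparable weights. A move on this route determines $x_0,\dots,x_{k+2}$ up to boundedly many choices. So (6.1) gives $\mathbb E(f_1-f_0)^2\le Ck\,\mathcal E(f)$. ∎

For the rest of this subsection, suppose $\Gamma$ is virtually abelian. Choose an abelian subgroup of finite index consisting of classes of even length, taking the trivial subgroup if $\Gamma$ is finite. The corresponding cover is bipartite, and each fibre is split equally between the two sides.

Start the walk on this cover from the stationary measure conditioned on one side. It projects to $\mu$, and lifting a function preserves its variance and energy. We may therefore work on the cover, and we keep the notation $\mu,\Gamma$.

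Fix $\sigma\ge1$, and call a walk *loose* if it contains $\sigma$ consecutive hairpins based at the same node. The next lemma is a Markov version of a constrained Poincaré inequality of Martinelli and Toninelli [12].

**Lemma 6.2.** *There is $\ell$, independent of $k$, such that*
$$\operatorname{Var}f\le C\sum_{(x,y)\in\mathcal P}\mu(x)(f(x)-f(y))^2,$$
*where $\mathcal P$ consists of pairs of two kinds:*

*(a) $x$ and $y$ differ only in the first $\ell$ sites, or only in the last $\ell$ sites;*

*(b) $x=uvw$ and $y=uv'w$, where $v,v'$ are loose and have the same endpoints and the same length, at most $\ell$.*

*Proof.* See Appendix A. ∎

**Proposition 6.3.** *If the square group is finite, then $T_k\le C$. If it is virtually abelian, then $T_k\le Ck^2$.*

*Proof.* Write $u\leftrightarrow u'$ if the two walks are joined by moves that fix their endpoints. One move changes the tip of a hairpin, and the move $abac\to acac$ carries a hairpin across an edge. Let $u^{[n]}$ denote $u$ preceded by $n$ hairpins. These can supply every insertion in a given homotopy. So, if $u$ and $u'$ are homotopic, then
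$$u^{[n]}\leftrightarrow u'^{[n']}\quad\text{whenever }|u|+2n=|u'|+2n'\text{ is large enough}.\tag{6.2}$$

Walks of equal length with one common fixed end and one free end are always joined by moves. Indeed, create a hairpin at the free end, carry it to the fixed end, and repeat. Thus pairs of kind (a) have routes with $\ell_1,\ell_2\le C$. The same holds for any pairs that differ only within a bounded distance of one end.

Suppose $\Gamma$ is trivial, and let $D$ be the diameter. Choose $\sigma$ so that (6.2) holds with $n=\sigma$ for all walks with common endpoints and $|u'|\le|u|\le D+1$. Given a loose walk, carry its $\sigma$ hairpins to the start. Repeatedly replace the next $D+1$ steps by a geodesic, which produces more hairpins. We end with hairpins followed by a prescribed geodesic. Hence $v\leftrightarrow v'$ in every pair of kind (b), and (6.1) applies with $\ell_1,\ell_2\le C$.

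Now let $\Gamma$ be abelian, and take a pair of kind (b) with $v$ starting at $a$. Let $g_a$ be $v'$ followed by the reverse of $v$. Conjugating along any walk from $a$ to $b$ gives a loop $g_b$ at $b$, whose class does not depend on the walk. By (6.2), we can pad all these loops with hairpins to a common bounded length $2r$ so that
$$g_be\leftrightarrow eg_{b'}\ \text{ for each edge }e=bb',\qquad g_av\leftrightarrow v'^{[r]}.$$

We may assume $|u|\ge2r$. Use the free end to replace the first $2r$ steps of $u$ by the appropriate loop. Carry the loop to $v$, and convert $g_av$ into $v'^{[r]}$. Then carry the hairpins back and restore the first $2r$ steps.

This route has $O(k)$ moves. Along it, the multiset of edges differs from that of $x$ in boundedly many elements, so the weights are comparable. A move locates the travelling piece up to a bounded error. Together with the position of $v$, it therefore determines $(x,y)$ up to boundedly many choices. So $\ell_1,\ell_2\le Ck$. ∎

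### 6.2. A lower bound for every infinite square group

We return to $\mathcal G$ and lift its stationary walk to $\tilde{\mathcal G}$. Functions of the lift that are invariant under $\Gamma$ are functions on $\Omega_k$. Let $\|P\|$ be the norm of the lifted kernel on $\ell^2(\tilde V,\nu)$. The next lemma is a standard construction, going back to Mok and to Korevaar and Schoen; compare [8].

**Lemma 6.4.** *Suppose $\Gamma$ is infinite and $\|P\|=1$. There is a $P$-harmonic map $\Xi$ from $\tilde V$ to a real Hilbert space, equivariant for an affine isometric action of $\Gamma$, with $\mathbb E|\Xi(x_1)-\Xi(x_0)|^2=1$.*

*Proof.* See Appendix A. ∎

**Proposition 6.5.** *If $\Gamma$ is infinite, then $T_k\ge ck^2$.*

*Proof.* For $0<i<k$, let $B_i=\mathbf 1(x_{i-1}=x_{i+1})/P^2(x_{i-1},x_{i-1})$. Weighting $\mu$ by $B_i$ gives a stationary walk of length $k-2$ with a hairpin inserted at time $i-1$. Also $\mathbb E[B_i\mid x_0,\dots,x_{i-1}]=1$, so $B_i$ and $B_j$ are uncorrelated when $|i-j|\ge2$. By Cauchy–Schwarz, for every index set $I$,
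$$\operatorname{Var}f\ge\frac ck\Big(\sum_{i\in I}\operatorname{Cov}(f,B_i)\Big)^2.\tag{6.3}$$

*Case 1: $\|P\|<1$.* Let $d$ be the distance in $\tilde{\mathcal G}$, and let $D_n=\mathbb E\,d(x_0,x_n)$. By subadditivity, $D_n/n$ has a limit $s$. Transition probabilities decay exponentially and balls grow at most exponentially, so $s>0$. With $n=\lfloor k/4\rfloor$, take
$$f=\frac1n\sum_{l=0}^{n-1}d(x_l,x_{k-l}).$$
A move changes $f$ by at most $2/n$, so $\mathcal E(f)\le C/k$. For $n\le i\le k-n$,
$$\operatorname{Cov}(f,B_i)=\frac1n\sum_{l=0}^{n-1}(D_{k-2l-2}-D_{k-2l})=\frac{D_{k-2n}-D_k}{n}\longrightarrow-2s.$$
So (6.3) gives $\operatorname{Var}f\ge ck$.

*Case 2: $\|P\|=1$.* Put $\xi_i=\Xi(x_i)-\Xi(x_{i-1})$ and $a_i=\sin\frac{\pi i}{k+1}$, and take
$$f=|\mathbf R|^2,\qquad\mathbf R=\sum_{i=1}^ka_i\xi_i.$$
The $\xi_i$ are bounded martingale differences. In expectations of $\Gamma$-invariant quantities, we may also use this property in reversed time. Let
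$$q(n)=\mathbb E\langle\xi_1,\xi_{n+1}\rangle^2,\qquad Q_k=1+\sum_{1\le n\le k}q(n).$$

We first compare $Q_k$ with $Q_{k/4}$. The tensor $S(a)=\sum_bP(a,b)(\Xi(b)-\Xi(a))^{\otimes2}$ is equivariant. On equivariant tensor fields, with inner product $\mathbb E\langle S(x_0),S'(x_0)\rangle$, the operator $P$ is a self-adjoint contraction, and $q(n)=\langle S,P^{n-1}S\rangle$. By the spectral theorem, $q(n)\le q(n')$ whenever $n'\le n$ and $n'$ is odd. Hence $Q_k\le CQ_{k/4}$.

Resampling site $i$ adds $(a_i-a_{i+1})v$ to $\mathbf R$, where $v=\hat\xi_i-\xi_i=\xi_{i+1}-\hat\xi_{i+1}$. At an end, only one of these expressions is present. Use the first against the terms of $\mathbf R$ with index below $i$, and the second against those with index above $i+1$. Martingale orthogonality gives $\mathbb E\langle\mathbf R,v\rangle^2\le CQ_k$. Since $|a_i-a_{i+1}|\le C/k$, we obtain $\mathcal E(f)\le CQ_k/k$.

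Next, expand
$$f=\sum_ia_i^2|\xi_i|^2+2\sum_{i<j}a_ia_j\langle\xi_i,\xi_j\rangle.$$
The first sum has variance $O(k)$, because $|\xi_i|^2$ is a function of an edge of the finite aperiodic walk. The terms of the second sum are centred and orthogonal: use the forward martingale property when the indices $j$ differ, and the reversed one otherwise. Its variance is therefore at least $ck(Q_{k/4}-1)$. Thus
$$kQ_k\le C(\operatorname{Var}f+k).$$

Under the weight $B_i$, steps $i$ and $i+1$ contribute $O(1/k)$ to $\mathbf R$. Therefore $\operatorname{Cov}(f,B_i)=-a_i^2-a_{i+1}^2+O(k^{-1/2})$, and (6.3) gives $\operatorname{Var}f\ge ck$. Combining the two estimates, $\operatorname{Var}f\ge ckQ_k\ge ck^2\mathcal E(f)$. ∎

### 6.3. Failure of Rouse scaling

Let $\mathcal G'$ and $Y$ be as in Section 3.2, and let $\mathcal E'$ be the energy on $\mathcal G'$.

**Lemma 6.6.** *There are $\eta,c>0$, depending only on the cover and on $Y$, such that for large $k$ every $f$ with $\|f-R(Y)\|_2\le\eta$ satisfies $T_k\,\mathcal E'(f)\ge c$.*

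*Proof.* Let $d$ be the degree of the cover. On $\Omega_k$, define
$$F(x)=\sum_{\tilde x\text{ lifting }x}\min(1,|f(\tilde x)|).$$
Updates lift, so $\mathcal E(F)\le d^2\mathcal E'(f)$. Let $F_0$ be the same function built from $R(Y)$. Then $\|F-F_0\|_2\le d\eta$.

The lifts are the images of one lift under the deck group. By the martingale central limit theorem, their Rouse statistics converge jointly to a centred Gaussian vector $(G_1,\dots,G_d)$ with nonzero variances. The function $\sum_l\min(1,|G_l|)$ vanishes only at the origin, which lies in the support and is not the whole support. So $\operatorname{Var}F_0$ has a positive limit. For small $\eta$ we get $\operatorname{Var}F\ge c$. ∎

**Proposition 6.7.** *If $\Gamma$ is virtually nilpotent but not virtually abelian, then $T_k/k^2\to\infty$.*

*Proof.* **Step 1: scaling limit.** Choose a normal nilpotent subgroup $\Gamma'$ of finite index. Modulo its finite torsion subgroup, it is nonabelian. By Mal'cev's theorem, this quotient is a lattice in a simply connected nilpotent Lie group.

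Divide the Lie algebra by the third term of its lower central series, and then by a hyperplane in the derived algebra. The result is the sum of a Heisenberg algebra and an abelian one. So $\Gamma'$ maps to the group $\mathbb R^{2m}\times\mathbb R$ with product
$$(v,z)(v',z')=\big(v+v',\ z+z'+\tfrac12\omega(v,v')\big),$$
where $\omega$ is a nondegenerate alternating form, and the image spans $\mathbb R^{2m}$.

Normalize the edge labels $(\xi,\zeta)$ as in Section 3.2, multiplying on the left by $(-u(a),0)$ and on the right by $(u(b),0)$. The product of the first $n$ labels is
$$v_n=\sum_{i\le n}\xi_i,\qquad z_n=\sum_{i\le n}\big(\zeta_i+\tfrac12\omega(v_{i-1},\xi_i)\big).$$
Reversibility gives $\mathbb E\zeta_i=0$. We apply the martingale invariance principle, together with the fact that weakly convergent martingales with bounded jumps converge jointly with their iterated Itô integrals [7]. This gives
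$$\big(k^{-1/2}v_{\lfloor kt\rfloor},\ k^{-1}z_{\lfloor kt\rfloor}\big)\Longrightarrow g_t=\Big(W_t,\ \tfrac12\int_0^t\omega(W,dW)\Big),$$
where $W$ is a standard Brownian motion. By Burkholder's inequality, the supremum of the rescaled walk has bounded moments of every order.

**Step 2: a class of test functions.** Let $\mathcal A$ be the algebra of polynomials in the functionals
$$\int\psi(t)\,\Phi(g_t^{-1}g_{t+\theta})\,dt,\tag{6.4}$$
where $\Phi$ is a polynomial and $\psi$ is continuous with compact support in $(0,1-\theta)$. For $b\in\mathbb R^{2m}$, let $\partial_b^{\mathrm r}$ and $\partial_b^{\mathrm l}$ be the derivatives under right and left multiplication by $(\varepsilon b,0)$. For a functional (6.4), define
$$\langle\nabla_tf,b\rangle=\psi(t-\theta)\,\partial_b^{\mathrm r}\Phi(g_{t-\theta}^{-1}g_t)-\psi(t)\,\partial_b^{\mathrm l}\Phi(g_t^{-1}g_{t+\theta}),$$
and extend $\nabla$ to $\mathcal A$ by the chain rule.

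Let $f_k$ be the discretization of $f\in\mathcal A$, using Riemann sums and the rescaled walk. Up to a common left translation, a move multiplies one point of that walk on the right by $(O(k^{-1/2}),O(k^{-1}))$. It changes at most two terms in each sum.

So a move at site $i$ changes $f_k$ by at most $Ck^{-3/2}$ times the discretized $|\nabla_{i/k}f|$, plus a remainder of $L^2$ norm $O_f(k^{-2})$. Here $C$ does not depend on $f$. By Step 1,
$$\limsup_{k\to\infty}k^2\mathcal E'(f_k)\le C_0\int_0^1\mathbb E|\nabla_tf|^2dt,\tag{6.5}$$
with $C_0$ independent of $f$. The statistic (3.1) is the discretization of an element $R\in\mathcal A$, and $\|f_k-R(Y)\|_2\to\|f-R\|_2$.

**Step 3: removing the gradient.** Let $\mathcal W$ be the closure of $\{(f,\nabla f):f\in\mathcal A\}$ in $L^2(\mathbb P)\times L^2(\mathbb P\otimes dt;\mathbb R^{2m})$. It is a closed subspace, so it is weakly closed.

Fix $e\in\mathbb R^{2m}$ and $\psi\in C_c(0,1)$. Let $f^\theta$ be (6.4) with $\Phi(v,z)=z\langle e,v\rangle/\theta$. By Brownian scaling, $\|f^\theta\|_4=O(\sqrt\theta)$. The two derivatives of $\Phi$ are
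$$\theta^{-1}\big(z\langle e,b\rangle\pm\tfrac12\omega(v,b)\langle e,v\rangle\big),$$
with the plus sign for $\partial_b^{\mathrm r}$. At an increment of duration $\theta$, they have bounded moments and means $\pm\frac12\omega(e,b)$. Hence $\mathbb E\nabla_tf^\theta\to\psi(t)\omega(e,\cdot)$ as $\theta\to0$.

Moreover, $\nabla_tf^\theta$ depends only on the increments of $W$ in $[t-\theta,t+\theta]$. These $\sigma$-fields decrease to a trivial one. So $\nabla f^\theta$ converges weakly to the limit of its mean. For any $\alpha\in\mathcal A$, the product rule and the moment bounds now give
$$\big(\alpha f^\theta,\nabla(\alpha f^\theta)\big)\rightharpoonup\big(0,\ \alpha\,\psi(t)\,\omega(e,\cdot)\big).$$

The algebra $\mathcal A$ is dense in $L^2(\mathbb P)$, since it contains the polynomials in a Gaussian family that generates $W$. Since $\omega$ is nondegenerate, $\mathcal W$ contains every pair whose first entry is $0$. Therefore
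$$(R,0)=(R,\nabla R)-(0,\nabla R)\in\mathcal W.$$
So there are $f\in\mathcal A$ with $\|f-R\|_2<\eta$ for which the right side of (6.5) is arbitrarily small. Lemma 6.6 completes the proof. ∎

### 6.4. Reptation in class three

Assume the hypothesis of Theorem 4.1 (iii). Passing to the normal core gives a normal subgroup $\Gamma'$ of finite index, and a homomorphism $\Gamma'\to\mathsf N_3$ whose image has finite index. We work on $\mathcal G'$.

**The planar path.** Represent the edge labels by words in $F_2$, with inverse words on opposite edges. Self-loops have trivial label, because $\mathsf N_3$ is torsion-free, and they receive the empty word. Draw each word as a path in $\mathbb Z^2$. To normalize, add the straight segments $-u(a)$ and $u(b)$ before and after the path of $ab$, and apply a linear map.

Traversing each edge in unit time turns the walk into a path $Z_t=(X_t,Y_t)$ of bounded speed, with $Z_0=0$. It has three properties.

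- **(Z1)** The increments $Z_n-Z_{n-1}$ are martingale differences with identity covariance.
- **(Z2)** The matrix $I=\int_{0<s<t<1}dZ_s\otimes dZ_t$ has mean $\frac12\mathrm{Id}$.
- **(Z3)** The paths of $abc$ and $ab'c$ have the same iterated integrals up to order three.

For (Z2), reversing an edge transposes $I$, and $I+I^{\mathsf T}=Z_1\otimes Z_1$. For (Z3), Chen's identity [3] says that the iterated integrals up to order three define a homomorphism from paths under concatenation to a nilpotent group of class three, with reversal giving the inverse. On $F_2$, this homomorphism factors through $\mathsf N_3$. The two added segments at the middle node cancel.

Consider an equation $dz=\varepsilon(V_1(z)\,dX+V_2(z)\,dY)$ with smooth vector fields. The coefficient of $\varepsilon^r$ in the Taylor expansion of its solution is linear in the iterated integrals of order $r$. By (Z3), the solutions along $abc$ and $ab'c$ from a common point therefore end within
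$$O(\varepsilon^4)\tag{6.6}$$
of each other. The constant is controlled by the fourfold products of the vector fields, applied to the coordinates along the trajectories.

**Clocks.** We need a quantity that increases along a typical walk but is unaffected by hairpins. We use a high-dimensional version of the bicycle equation (see [9]), in which $\beta$ plays the role of the distance rolled by the rear wheel.

Fix an integer $p\ge2$, and put
$$w(\varphi)=\sqrt2\,(\cos\varphi,\sin\varphi,\dots,\cos p\varphi,\sin p\varphi)\in\mathbb R^{2p}.$$
A *clock of scale $L$* has a phase $\varphi\in\mathbb R/2\pi\mathbb Z$, a unit vector $u\in\mathbb R^{2p}$ and a reading $\beta$, with $\beta_0=0$. Writing $h=\langle u,w(\varphi)\rangle$, these evolve by
$$d\varphi=\frac KL\,dX,\qquad du=\frac1L\,(w-hu)\,dY,\qquad d\beta=\frac hL\,dY.\tag{6.7}$$
Note that $|h|+L|\dot h|\le C$.

**Lemma 6.8.** *Let $\kappa=1/(8p)$. There is $K$ such that, for all large $L$, all initial nodes and states, and all $t\ge0$,*
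$$\|e^{-\beta_t}\|_p\le Ce^{-2\kappa t/L^2},\qquad\|e^{\beta_t}\|_p\le Ce^{Ct/L^2}.$$
*Two clocks with the same driving path and the same initial phase satisfy*
$$\|u_t-\hat u_t\|_p\le C|u_0-\hat u_0|\,e^{-2\kappa t/L^2}.$$

*Proof.* Put $\varepsilon=1/L$. The vector fields are $V_1=K\partial_\varphi$ and $V_2=(w-hu)\cdot\partial_u+h\partial_\beta$. Since $V_2h=2p-h^2$,
$$V_2^2e^{-p\beta}=\big(p(p+1)h^2-2p^2\big)e^{-p\beta}.$$
For every $u$, the average of $h^2$ over $\varphi$ is $1$. So there is a smooth $\chi(\varphi,u)$ with $\partial_\varphi^2\chi=p(p+1)(1-h^2)$. Let $G=(1+K^{-2}\chi)e^{-p\beta}$. For large $K$, we have $G\asymp e^{-p\beta}$ and
$$(V_1^2+V_2^2)G=\big(p-p^2+O(K^{-2})\big)e^{-p\beta}\le-G.$$

Start at a node $a$ in a state $z$. By Taylor expansion and (Z1),
$$\mathbb E_{a,z}G(z_1)=G(z)+\varepsilon^2g(a,z)+O(\varepsilon^3G(z)),$$
where $g$ is $e^{-p\beta}$ times a smooth function of $(\varphi,u)$. By (Z2), the stationary average of $g$ over $a$ is $\bar g=\frac12(V_1^2+V_2^2)G\le-G/2$.

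Let $G_1(\cdot,z)$ be the mean-zero solution of $(1-P)G_1=g-\bar g$, and put $G^*=G+\varepsilon^2G_1$. For small $\varepsilon$,
$$\mathbb E_{a,z}G^*(x_1,z_1)=G^*+\varepsilon^2\bar g+O(\varepsilon^3G)\le(1-\varepsilon^2/4)\,G^*(a,z).$$
Iterating proves the first bound at integer times. The second follows from $\mathbb E_{a,z}e^{p(\beta_1-\beta_0)}\le1+C\varepsilon^2$. Between integer times, $\beta$ changes by $O(\varepsilon)$.

For two clocks, (6.7) gives $d|u-\hat u|^2=-|u-\hat u|^2(d\beta+d\hat\beta)$. Hence
$$|u_t-\hat u_t|=|u_0-\hat u_0|\,e^{-(\beta_t+\hat\beta_t)/2},$$
and the last bound follows by Cauchy–Schwarz. ∎

By the Markov property, the lemma also applies conditionally from any integer time.

**Filters.** Call a process *adapted* if, for each integer $n$, its values up to time $n$ are known at time $n$. We allow any filtration in which the walk is Markov with kernel $P$. For a continuous, piecewise smooth process $H$, write
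$$[H_t]_{\ell,q}=\|H_t\|_q+\ell\,\|\dot H_t\|_q.$$
Bounds involving derivatives are meant for almost every $t$.

**Lemma 6.9.** *Let $\beta$ be a clock of scale $L\le\ell$, let $6\le q\le p$, and let $H$ be adapted. Suppose that, from an integer time $a$ on,*
$$d\rho=\ell^{-1}H\,dY-(L/\ell)^2\rho\,d\beta.$$
*Let $\Lambda$ be non-increasing, with $\Lambda(t)e^{\kappa t/\ell^2}$ non-decreasing. If $\|\rho_a\|_q\le\Lambda(a)$ and $[H_t]_{\ell,q}\le\Lambda(t)$ for $t\ge a$, then $[\rho_t]_{\ell,q/3}\le C\Lambda(t)$ for $t\ge a$.*

*Proof.* Put $D_{b,t}=\exp(-(L/\ell)^2(\beta_t-\beta_b))$. For integers $b\le t$, Lemma 6.8 and Jensen's inequality give
$$\|D_{b,t}\|_p\le Ce^{-2\kappa(t-b)/\ell^2},\qquad\|D_{b,t}^{-1}\|_p\le Ce^{C(t-b)/\ell^2}.$$
Cut $[a,t]$ into blocks $[b,b']$ of length $\lceil\ell^2\rceil$, the last possibly shorter. Variation of constants gives
$$\rho_t=D_{a,t}\rho_a+\frac1\ell\sum_{[b,b']}D_{b,t}\int_b^{b'}H^*_s\,dY_s,\qquad H^*_s=D_{b,s}^{-1}H_s.$$
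Since $(L/\ell)^2|\dot\beta|\le C/\ell$, Hölder's inequality gives $[H^*_s]_{\ell,q/2}\le C\Lambda(b)$ on each block.

In the integral, replace $H_s^*$ by $H^*_{\lfloor s\rfloor}$. The error has $L^{q/2}$ norm at most
$$C\int_b^{b'}\|\dot H_s^*\|_{q/2}\,ds\le C\ell\Lambda(b).$$
What remains is a sum of $O(\ell^2)$ martingale differences and at most one incomplete step. By Burkholder's inequality, its norm is also at most $C\ell\Lambda(b)$. Hölder's inequality now yields
$$\|\rho_t\|_{q/3}\le C\sum_be^{-2\kappa(t-b)/\ell^2}\Lambda(b)\le C\Lambda(t).$$
The equation itself gives $\ell|\dot\rho|\le C(|H|+|\rho|)$, which bounds the derivative. ∎

**Proposition 6.10.** *Let $J\ge2$ be an integer and $\delta=1/(2J+1)$. Then $T_k\ge ck^{3-9\delta}$, with $c$ depending on $J$.*

*Proof.* **Step 1: the cascade.** Put $L_j=k^{j\delta}$ for $1\le j\le J$, so that $L_J^2=k^{1-\delta}$. Let $p=4\cdot9^J$ and $q_0=4\cdot3^J$.

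For each $j<J$, run a clock $(\varphi^j,u^j,\beta^j)$ of scale $L_j$. The initial vectors are fixed. The initial phases are uniform, and independent of each other and of the walk. Set $\rho^J=h^J=1$. For $j<J$, define $\rho^j$ by $\rho^j_0=0$ and
$$L_{j+1}^2\,d\rho^j=\big(L_{j+1}\rho^{j+1}h^{j+1}-L_j\rho^jh^j\big)\,dY.\tag{6.8}$$
This is the equation of Lemma 6.9 with $L=L_j$, $\ell=L_{j+1}$ and $H=\rho^{j+1}h^{j+1}$. Downward induction on $j$, with constant $\Lambda$, gives
$$[\rho^j_t]_{L_{j+1},q_0}\le C.\tag{6.9}$$

Define the output of the cascade by
$$y=L_JY-\sum_{j<J}L_{j+1}^2\rho^j.$$
The equations (6.8) telescope to $dy=L_1\rho^1h^1\,dY$. By (6.9),
$$\|y_n-y_{n-1}\|_2\le Ck^\delta,\qquad\|y_n/L_J-Y_n\|_2\le CL_J.\tag{6.10}$$
Our test function is the Rouse statistic of the output, averaged over the phases:
$$f(x)=\mathbb E\big[R(y/L_J)\mid x\big].$$
By (6.10), $\|f-R(Y)\|_2\le CL_J/\sqrt k\to0$.

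**Step 2: propagation of a difference.** Let $\hat x$ be obtained by resampling a site $i<k$. Hats denote quantities built from $\hat x$, and $\Delta$ denotes the original quantity minus the hatted one.

If $i>0$, use the same initial phases for both walks. If $i=0$, shift the hatted initial phases so that the phases agree at time $1$. The shifted phases are still uniform and independent of $(x,\hat x)$. In both cases, from time $a=i+1$ on, the two systems have equal phases and equal driving increments. Given both histories up to time $a$, the continuation is a $P$-walk.

Put $r_j=L_j^{-4}$ if $i>0$, and $r_j=1$ if $i=0$. We claim that
$$|\Delta u_a^j|\le Cr_j,\qquad\|\Delta\rho_a^j\|_{q_0}\le Cr_j.\tag{6.11}$$
For $i=0$, this follows from (6.9). For $i>0$, the first bound is (6.6). For the second, consider the closed system formed by the clocks and the variables $\rho^m$ with $j\le m<J$. Its vector fields are $L_j^{-1}$ times fields that are affine in $\rho$, with uniformly smooth coefficients. So (6.6) gives
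$$|\Delta\rho_a^j|\le CL_j^{-4}\Big(1+\sum_m|\rho^m_{i-1}|\Big),$$
and (6.9) proves the claim.

We next show that, for $t\ge a$,
$$[\Delta\rho_t^j]_{L_{j+1},\,2\cdot3^j}\le C\Lambda_j(t),\qquad\Lambda_j(t)=\sum_{m=j}^{J-1}r_m\,e^{-\kappa(t-a)/L_{m+1}^2}.\tag{6.12}$$
The phases agree, so $|\Delta h^m|+L_m|\Delta\dot h^m|\le C|\Delta u^m|$. Lemma 6.8, (6.9) and (6.11) therefore give
$$[\hat\rho^m_t\,\Delta h^m_t]_{L_m,\,q_0/2}\le Cr_m\,e^{-2\kappa(t-a)/L_m^2}.\tag{6.13}$$

Subtract the two copies of (6.8). Then $\Delta\rho^j$ satisfies the equation of Lemma 6.9, with $L=L_j$, $\ell=L_{j+1}$ and
$$H=h^{j+1}\Delta\rho^{j+1}+\hat\rho^{j+1}\Delta h^{j+1}-\frac{L_j}{L_{j+1}}\,\hat\rho^j\Delta h^j.$$
The first two terms vanish when $j=J-1$. Otherwise they are controlled by (6.12) at level $j+1$ and by (6.13). The third is controlled by (6.13), because $(L_j/L_{j+1})[\,\cdot\,]_{L_{j+1},q}\le[\,\cdot\,]_{L_j,q}$.

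Thus $[H_t]_{L_{j+1},\,2\cdot3^{j+1}}\le C\Lambda_j(t)$. The function $\Lambda_j$ meets the conditions of Lemma 6.9, so (6.12) follows by downward induction.

**Step 3: the energy.** Let $0<i<k$. Then $\Delta y_n=0$ for $n<i$, and $\|\Delta y_i\|_2\le Ck^\delta$ by (6.10). For $n>i$ we have $\Delta Y_n=0$, so (6.12) gives
$$\sum_{n>i}\|\Delta y_n\|_2\le C\sum_{j\le m<J}L_{j+1}^2\,L_m^{-4}\,L_{m+1}^2\le Ck^{4\delta}.$$
By (3.1) and Jensen's inequality,
$$\|f(x)-f(\hat x)\|_2\le Ck^{-3/2}L_J^{-1}k^{4\delta}.$$

For $i=0$, the difference $\Delta Y_n$ is constant for $n\ge1$, and constants cancel in (3.1). The statistic uses only times $n\ge k/8$, where (6.12) is at most $Ce^{-ck^\delta}$. So site $0$ contributes less than any power of $1/k$. Site $k$ contributes nothing. Altogether,
$$\mathcal E'(f)\le Ck\cdot k^{-3}L_J^{-2}k^{8\delta}=Ck^{-3+9\delta}.$$
Lemma 6.6 now gives the assertion. ∎

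**Proof of Theorem 4.1.** Part (i) follows from Propositions 6.1, 6.3 and 6.5. Part (ii) follows from Propositions 6.3, 6.5 and 6.7. For (iii), Proposition 6.1 gives $T_k\le Ck^3$, and Proposition 6.10 applies with arbitrarily large $J$. ∎

## Appendix A. Auxiliary proofs

**Proof of Lemma 2.1.** We may assume the relators are nonempty and cyclically reduced. Take a bouquet of 5-cycles, one for each generator. Each relator traces a non-backtracking closed walk of even length.

For each relator, add two cycles $C^1,C^2$ of that length. Join the $t$-th node of $C^1$ to the $t$-th nodes of the relator walk and of $C^2$. Join a new central node to every second node of $C^2$. This attaches a disc, tiled by 4-cycles, along the relator.

The bouquet contains no 4-cycle. Each node of $C^1$ has exactly one neighbour in the bouquet, and each node of $C^2$ has exactly one in $C^1$. Since the relator walks do not backtrack, every 4-cycle that meets the bouquet is one of the tiles. Every other 4-cycle lies in the interior of a disc and is contractible there. So the square group is the fundamental group of the presentation complex. ∎

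**Proof of Lemma 6.2.** Choose $0=n_0<\dots<n_m=k$ with gaps between $\ell/8$ and $\ell/4$. Put $f_j=\mathbb E[f\mid x_i,\ i\ge n_j]$ for $j<m$, and $f_m=\mathbb Ef$. With $v_j=\mathbb E(f_j-f_{j+1})^2$, we have $\operatorname{Var}f=\sum_{j<m}v_j$.

Fix $1\le j<m$, and couple two walks $x,y$ of law $\mu$ from right to left:

1. They agree from $n_{j+1}$ on, and are conditionally independent on $[n_j,n_{j+1})$. If $j=m-1$, they are instead independent on $[n_j,k]$.
2. Their values at $n_{j-1}$ are coupled optimally, and the bridges from $n_{j-1}$ to $n_j$ are filled in.
3. If they agree at $n_{j-1}$, they also agree at all earlier times.

Let $E$ be the event that they agree at $n_{j-1}$ and are both loose on $[n_{j-1},n_j]$. Let $\mathcal H$ be generated by both walks on $[n_j,k]$. The nodes $x_{n_j}$ and $y_{n_j}$ lie on the same side. So, for large $\ell$, we have $\mathbb P(E^c\mid\mathcal H)\le1/16$.

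Now
$$f_j(x)-f_j(y)=\mathbb E[f_{j-1}(x)-f_{j-1}(y)\mid\mathcal H].$$
Split the right side according to $E$. On $E$ the earlier parts of the walks coincide, so Jensen's inequality lets us replace $f_{j-1}$ by $f$. On $E^c$, use Cauchy–Schwarz. This gives
$$2v_j\le2\,\mathbb E\big[(f(x)-f(y))^2;E\big]+\tfrac18\,\mathbb E\big(f_{j-1}(x)-f_{j-1}(y)\big)^2.$$
Since $f_{j+1}(x)=f_{j+1}(y)$, the last expectation is at most $4(v_{j-1}+v_j)$. Hence
$$v_j\le\mathbb E\big[(f(x)-f(y))^2;E\big]+\tfrac14(v_{j-1}+v_j).$$

On $E$, the pair $(x,y)$ belongs to $\mathcal P$. The term $v_0$ involves only pairs of kind (a). A given pair of distinct walks occurs for boundedly many $j$. Summing over $j$ and absorbing $\frac12\operatorname{Var}f$ into the left side proves the lemma. ∎

**Proof of Lemma 6.4.** The network $\tilde{\mathcal G}$ is bipartite, so $\|P\|=1$ implies that $1$ is in the spectrum of $P$. It is not an eigenvalue, because $\tilde{\mathcal G}$ is infinite and connected.

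Let $\Pi_\eta\ne0$ be the spectral projection onto $[1-\eta,1]$, and put $\Xi_\eta(a)=c_\eta\Pi_\eta\mathbf 1_a/\nu(a)$. This map is equivariant, and reversibility gives $\sum_bP(a,b)\Xi_\eta(b)=P\,\Xi_\eta(a)$. We can choose $c_\eta$ so that
$$\mathbb E|\Xi_\eta(x_1)-\Xi_\eta(x_0)|^2=2\,\mathbb E\langle\Xi_\eta(x_0),(1-P)\Xi_\eta(x_0)\rangle=1.$$
Then $\mathbb E|(1-P)\Xi_\eta(x_0)|^2\le\eta/2$.

There are finitely many orbits of edges, so the maps $\Xi_\eta$ are uniformly Lipschitz. Translate each to vanish at a base node, and take a pointwise subsequential limit of their Gram matrices as $\eta\to0$. The limit is the Gram matrix of a harmonic map $\Xi$ with the required normalization. Its distances are $\Gamma$-invariant, so $\Gamma$ acts by affine isometries on the closed span of its image. ∎
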